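\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sA}{\mathcal{A}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\Cl}{\underline{C}}
\newcommand{\Cu}{\overline{C}}
\newcommand{\question}[2]{\begin{tcolorbox}[colback=white,boxrule=0.125ex]{\bf Question #1:} #2\end{tcolorbox}}

\begin{document}

\title{Shannon Meets the Iterated Logarithm:\\ Worst-Case Convergence and Computability of the\\ Upper Capacity of Finite State Channels}
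\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gallager's upper capacity of a finite state channel (FSC) without feedback is the limit of a sequence of $n$-letter mutual informations. Boche, Schaefer, and Poor showed that this limit is a computable number for a computable FSC whose upper and lower capacities agree. Their algorithm comes with no bound on the block length it needs. This paper determines the worst-case speed of convergence of the sequence for every number of states. For every FSC with $d\geq2$ states, the $n$-letter expression exceeds its limit by at most
\[
O\big(\log^{(d-1)}n\,/\,\log^{(d-2)}n\big),
\]
where $\log^{(k)}$ is the $k$-fold logarithm. The constant depends only on $d$, the output alphabet, and the smallest positive state transition probability. For every $d$, this order is attained by an explicit FSC with $d$ states, $\max\{2,d-1\}$ inputs, binary output, and probabilities in $\{0,\frac12,1\}$, whose upper and lower capacities agree. In the worst case, each additional state therefore costs exactly one more exponential in block length. The upper bound further shows that the upper capacity of every computable FSC is a computable real number, and that a single algorithm computes it for all rational FSCs. The same holds for the strong converse capacity. For $d\geq3$, the same order describes how far the best code rate at a fixed error probability can exceed the upper capacity.
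\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a finite state channel (FSC), the past affects the present through a hidden state that takes finitely many values. The model covers fading and intersymbol interference and is the standard description of a discrete channel with memory \cite{Gallager}. Its coding theorem was first proved for indecomposable channels, which forget their initial state \cite{BBT}. For arbitrary FSCs, Gallager introduced two sequences $\Cl_n$ and $\Cu_n$ of $n$-letter mutual informations, which correspond to the worst and the best initial state. Their limits $\Cl$ and $\Cu$, the \emph{lower} and \emph{upper capacity}, enclose the capacity. The capacity itself is given by the general formula of Verd\'u and Han \cite{VerduHan}. Numerical methods are available for particular classes of channels, see e.g.\ \cite{Huleihel,Wu}.

A limit formula can be evaluated only if one knows when to stop. There are two known obstacles to this. Elkouss and P\'erez-Garc\'ia proved that no algorithm approximates the capacity of all rational FSCs with $10$ inputs and $62$ states \cite{EPG}. Boche, Schaefer, and Poor proved that the capacity is not a Banach-Mazur computable function of the channel parameters, already for two states and binary alphabets \cite{BSP}. A feedback version is given in \cite{Grigorescu}. The paper \cite{BSP} also contains a positive result: if a computable FSC satisfies $\Cl=\Cu$, then its capacity is a computable real number. The algorithm evaluates Gallager's bounds until they are close. This leaves open how long one has to wait, and what can be computed when $\Cl<\Cu$.

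We settle both points for the upper sequence. Section~\ref{sec:computability} fixes the notions of computability, and Section~\ref{sec:fsc} introduces the channel model and the precise questions. In Section~\ref{sec:upper} it is shown that every FSC with $d\geq2$ states satisfies
\begin{equation}
\label{eq:intro}
\Cu_n-\Cu=O\big(r_d(n)\big),\qquad r_d(n):=\frac{\log^{(d-1)}n}{\log^{(d-2)}n}.
\end{equation}
For two, three, and four states, these orders are
\[
\frac{\log n}{n},\qquad\frac{\log\log n}{\log n},\qquad\frac{\log\log\log n}{\log\log n}.
\]
The bound is explicit once a lower bound on the positive state transition probabilities is known. Hence $\Cu$ is a computable number for every computable FSC, without the hypothesis $\Cl=\Cu$. Section~\ref{sec:lower} constructs, for every $d$, a channel with $d$ states, $\max\{2,d-1\}$ inputs, and $\Cl=\Cu$ that attains the order in \eqref{eq:intro}. On this channel, the algorithm of \cite{BSP} needs a block length that is a tower of $d-2$ exponentials in the inverse accuracy. Section~\ref{sec:codes} transfers the results to codes. In particular, it extends the positive result of \cite{BSP} to all computable FSCs with the strong converse property.

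Several ingredients have predecessors. Bounding mutual information by a divergence from a test distribution is classical and is developed for FSCs in \cite{Huleihel}. Mixing over all segmentations of a block is a device from universal source coding \cite{Willems}. The idea of repeating an input segment after which the set of possible states recurs is taken from Chatterjee, Saona, and Ziliotto \cite{CSZ}. They use it to show that eventually periodic strategies are nearly optimal in blind Markov decision processes, and their argument gives no rate. Effective approximations of such additive control problems are known under ergodicity or Doeblin conditions \cite{CLSZ1,CLSZ2}. Our example nests the slow losses of probability known as \emph{leaks} in probabilistic automata \cite{FGKO}. To our knowledge, neither the computability of $\Cu$ nor any rate for $\Cu_n-\Cu$ was previously known for general FSCs.\footnote{\emph{Notation:} Logarithms are to base $2$. The $k$-fold iterate of $f$ is $f^{(k)}$, and $f^{(0)}$ is the identity. $\sP(\sA)$ is the set of distributions on $\sA$, $H_2$ is the binary entropy, and $|w|$ is the length of a word $w$. We use $D(P\|U)=\sum_yP(y)\log\frac{P(y)}{U(y)}$ also when $U$ has total mass less than one.}

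\section{Computability Framework}
\label{sec:computability}

Only the basic notions of computable analysis are needed, for which we refer to \cite{PourEl}.

\begin{definition}
A real number $x$ is \emph{computable} if some Turing machine outputs, for each input $k$, a rational number within $2^{-k}$ of $x$. A channel is \emph{computable} if all its probabilities are computable, and it is then specified by such machines. It is \emph{rational} if all its probabilities are rational, and it is then specified by a list of fractions.
\end{definition}

The two specifications differ in one important respect. The smallest positive probability can be read off a list of fractions, whereas it is undecidable whether a given machine describes the number zero.

The capacity of a computable discrete memoryless channel (DMC) can be computed from its specification to any accuracy, since it is the maximum of a computable continuous function on a simplex.

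\section{Finite State Channels}
\label{sec:fsc}

\subsection{Basic Definitions}

An FSC has finite input, output, and state sets $\sX$, $\sY$, $\sS$ and a law $p(y,s'|x,s)$. This is the probability of output $y$ and next state $s'$ when input $x$ is applied in state $s$. We write $d=|\sS|$ and assume $d\geq2$ and $|\sY|\geq2$, since otherwise the channel is a DMC or is trivial. There is no feedback. The upper bounds below hold for all such laws. The examples have the product form $p(y|x,s)q(s'|x,s)$ used in \cite{BSP}.

Let $Q_x(s,s')=\sum_yp(y,s'|x,s)$, and let $Q_w=Q_{x_1}\cdots Q_{x_n}$ for a word $w=x_1\cdots x_n$. Throughout, $\rho\in(0,\frac12]$ is a lower bound on the \emph{positive} entries of the matrices $Q_x$. For $\sR\subseteq\sS$, the states that are possible after $w$ form the set
\[
\sR\cdot w=\{s':Q_w(s,s')>0\text{ for some }s\in\sR\}.
\]
We abbreviate $\{s\}\cdot w$ to $s\cdot w$. Note that $(\sR\cdot u)\cdot v=\sR\cdot uv$, and that $s'\in s\cdot w$ implies $Q_w(s,s')\geq\rho^{|w|}$.

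The distribution of the output word for initial state $s$ and input $w$ is denoted by $W_{s,w}$. For $P\in\sP(\sX^n)$, we write $I(P,s)$ for the mutual information $I(X^n;Y^n)$ when $X^n\sim P$ and the initial state is $s$.

\subsection{Upper and Lower Capacity}

Gallager's sequences are
\[
\Cl_n=\frac1n\max_{P\in\sP(\sX^n)}\min_{s\in\sS}I(P,s),\qquad
\Cu_n=\frac1n\max_{P\in\sP(\sX^n)}\max_{s\in\sS}I(P,s).
\]
We use three results from \cite{Gallager}.
\begin{enumerate}
\item[(G1)] Both sequences converge, and their limits satisfy \cite[Theorem 4.6.1]{Gallager}
\[
\Cl=\sup_n\Big(\Cl_n-\frac{\log d}{n}\Big),\qquad\Cu=\inf_n\Big(\Cu_n+\frac{\log d}{n}\Big).
\]
\item[(G2)] At every rate below $\Cl$ there are codes, not depending on the initial state, whose error probability tends to zero for every initial state \cite[Theorem 5.9.2]{Gallager}.
\item[(G3)] If $T$ is the output distribution of an optimal input for a DMC $W$, then $D(W(\cdot|x)\|T)$ is at most the capacity for every $x$ \cite[Theorem 4.5.1]{Gallager}.
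\end{enumerate}

\begin{definition}
Let $M^*(n,\epsilon,s_0)$ be the largest size of a code of length $n$ with average error probability at most $\epsilon$ for the initial state $s_0$. The \emph{capacity} and the \emph{strong converse capacity} are
\begin{align*}
C(s_0)&=\inf_{0<\epsilon<1}\liminf_{n\to\infty}\tfrac1n\log M^*(n,\epsilon,s_0),\\
C^\dagger(s_0)&=\sup_{0<\epsilon<1}\limsup_{n\to\infty}\tfrac1n\log M^*(n,\epsilon,s_0).
\end{align*}
The FSC has the \emph{strong converse property} at $s_0$ if the two agree.
\end{definition}

\subsection{Main Problem Formulation}

By (G1), $\Cu_n$ never falls more than $(\log d)/n$ below its limit. An estimate in the other direction is what is missing.

\question{1}{How slowly can $\Cu_n$ approach $\Cu$ for an FSC with $d$ states? Does the hypothesis $\Cl=\Cu$ force faster convergence?}

The proof in \cite[Sec.~4.2]{BSP} needs the lower sequence to certify that the upper one is close to its limit. No such certificate is available if $\Cl<\Cu$.

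\question{2}{Is $\Cu$ computable without the hypothesis $\Cl=\Cu$?}

Finally, slow convergence could be a defect of the formula with no meaning for codes.

\question{3}{By how much can the rate $\frac1n\log M^*(n,\epsilon,s_0)$ exceed $\Cu$?}

\section{Convergence Analysis of the Upper Capacity}
\label{sec:upper}

We compare $\Cu_n$ with the best rate of input words that can be repeated indefinitely. The proof has two steps. First, a word that can be repeated from a set of states has only logarithmic excess over this rate from \emph{at least one} state of the set. Second, the channel either has a chance of hitting that state soon, or its set of possible states stays strictly smaller. This allows an induction on the size of the set.

\subsection{Loops and Test Distributions}

For nonempty $\sR\subseteq\sS$ and $\ell\geq1$, let $\sL(\sR,\ell)=\{w\in\sX^\ell:\sR\cdot w\subseteq\sR\}$. Considering only pairs for which this set is nonempty, we define
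\begin{equation}
\label{eq:Lambda}
J(\sR,\ell)=\max_{P\in\sP(\sL(\sR,\ell))}\min_{s\in\sR}I(P,s),\qquad
\Lambda=\sup_{\sR,\ell}\frac{J(\sR,\ell)-\log d}{\ell}.
\end{equation}
Using the channel in blocks gives an FSC with inputs $\sL(\sR,\ell)$, outputs $\sY^\ell$, and states $\sR$, which we call a \emph{loop channel}. By (G1), its lower capacity is at least $J(\sR,\ell)-\log d$. Its upper capacity is at most $\ell\,\Cu$. Together with the choice $\sR=\sS$, this shows
\begin{equation}
\label{eq:sandwich}
0\leq\Cl\leq\Lambda\leq\Cu\leq\log|\sY|.
\end{equation}

\begin{definition}
A word $v$ is \emph{returning} for a nonempty set $\sR$ if $\sR\cdot vu\subseteq\sR$ for some, possibly empty, word $u$.
\end{definition}

We use the constants $b=\log|\sY|+3$ and $c=2^d\log|\sY|+2d+2\log d+1$.

\begin{lemma}
\label{lem:test}
For every $n\geq1$ there is a $V_n\in\sP(\sY^n)$ with $V_n\geq\frac12|\sY|^{-n}$ such that
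\[
\min_{s\in\sR}D(W_{s,v}\|V_n)\leq n\Lambda+c
\]
whenever $v\in\sX^n$ is returning for $\sR$.
\end{lemma}
\begin{proof}
Fix $\sR$ and $0\leq k<2^d$ such that $\sL=\sL(\sR,n+k)$ is nonempty. The function $\sum_s\lambda_sI(P,s)$ is continuous, concave in $P\in\sP(\sL)$, and linear in $\lambda\in\sP(\sR)$. By the minimax theorem there is a $\lambda$ with
\[
\max_{P\in\sP(\sL)}\sum_s\lambda_sI(P,s)=J(\sR,n+k).
\]
The left side is the capacity of the DMC that maps $w\in\sL$ to $(s,y^{n+k})$ with probability $\lambda_sW_{s,w}(y^{n+k})$. Let $P^*$ be optimal and put $T_s=\sum_wP^*(w)W_{s,w}$. By (G3) and \eqref{eq:Lambda}, every $w\in\sL$ satisfies
\begin{equation}
\label{eq:kkt}
\sum_{s:\lambda_s>0}\lambda_sD(W_{s,w}\|T_s)\leq J(\sR,n+k)\leq(n+k)\Lambda+\log d.
\end{equation}
Let $T_{\sR,k,s}$ be the marginal of $T_s$ on the first $n$ outputs. There are at most $d4^d$ triples $(\sR,k,s)$, and there is at least one. Let $V_n$ be one half of the average of these marginals plus one half of the uniform distribution.

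Now let $v$ be returning for $\sR$, and choose a shortest $u$ with $\sR\cdot vu\subseteq\sR$. The sets $\sR\cdot vu'$ for the prefixes $u'$ of $u$ are distinct, since otherwise $u$ could be shortened. Hence $k=|u|<2^d$. By \eqref{eq:kkt}, some $s\in\sR$ has $D(W_{s,vu}\|T_s)\leq(n+k)\Lambda+\log d$. The marginal of $W_{s,vu}$ on the first $n$ outputs is $W_{s,v}$. Data processing and $V_n\geq T_{\sR,k,s}/(2d4^d)$ therefore give
\[
D(W_{s,v}\|V_n)\leq(n+k)\Lambda+\log d+\log(2d4^d)\leq n\Lambda+c.\qedhere
\]
\end{proof}

We will cut an input word at positions that depend on the word, while the test distribution must not depend on it. We therefore mix over all possible cuts. Let $U_0=1$ and
\[
U_n=\sum_{r\geq1}\ \sum_{\substack{\ell_1+\dots+\ell_r=n\\ \ell_1,\dots,\ell_r\geq1}}\frac{V_{\ell_1}}{(\ell_1+1)^2}\otimes\dots\otimes\frac{V_{\ell_r}}{(\ell_r+1)^2}.
\]
The \emph{excess} of a state $s$ and a word $w$ is
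\[
\Phi(s,w)=D(W_{s,w}\|U_{|w|})-|w|\Lambda.
\]
It is finite, and it is zero for the empty word.

\begin{lemma}
\label{lem:excess}
The excess has the following properties.
\begin{enumerate}
\item[(a)] $n(\Cu_n-\Lambda)\leq\max_{s\in\sS,\,w\in\sX^n}\Phi(s,w)$.
\item[(b)] $\Phi(s,uv)\leq\Phi(s,u)+\sum_{s'}Q_u(s,s')\Phi(s',v)$.
\item[(c)] $\Phi(s,w)\leq b|w|$.
\item[(d)] If $v$ is returning for $\sR$, then $\min_{s\in\sR}\Phi(s,v)\leq c+2\log(|v|+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The total mass $\mu_n$ of $U_n$ satisfies $\mu_n=\sum_{\ell=1}^n(\ell+1)^{-2}\mu_{n-\ell}$, so $\mu_n\leq1$ by induction. Divergences from $U_n$ are therefore nonnegative, and
\[
\sum_wP(w)D(W_{s,w}\|U_n)=I(P,s)+D\Big(\sum_wP(w)W_{s,w}\Big\|U_n\Big)\geq I(P,s).
\]
This proves (a).

For (b), keeping only the segmentations with a cut at $|u|$ shows $U_{|uv|}\geq U_{|u|}\otimes U_{|v|}$. Given the first $|u|$ outputs $y$, the remaining outputs have the law $\sum_{s'}\pi_y(s')W_{s',v}$, where $\pi_y$ is the conditional law of the state after $u$. The chain rule and convexity give
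\[
D(W_{s,uv}\|U_{|uv|})\leq D(W_{s,u}\|U_{|u|})+\sum_yW_{s,u}(y)\sum_{s'}\pi_y(s')D(W_{s',v}\|U_{|v|}).
\]
Since $\sum_yW_{s,u}(y)\pi_y(s')=Q_u(s,s')$, we obtain (b).

For a single letter, (c) follows from $U_1=V_1/4\geq1/(8|\sY|)$ and $\Lambda\geq0$. The general case follows by (b). Finally, (d) follows from Lemma~\ref{lem:test} and $U_n\geq V_n/(n+1)^2$.
\end{proof}

\subsection{Induction on the Number of Possible States}

\begin{definition}
The \emph{width} of $(s,w)$ is the largest size of $s\cdot w'$ over all prefixes $w'$ of $w$, including the empty word and $w$ itself. We let $G_k(n)$ be the maximum of $\Phi(s,w)$ over all pairs of width at most $k$ with $|w|\leq n$.
\end{definition}

The empty word shows $G_k(n)\geq0$. Every pair has width at most $d$. We put
\begin{equation}
\label{eq:K}
K=8^{d+1}\rho^{-1}\log|\sY|.
\end{equation}

\begin{lemma}
\label{lem:width}
For all integers $n,N\geq1$ and $3\leq k\leq d$,
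\begin{align}
G_2(n)&\leq K\log(n+1),\label{eq:base}\\
G_k(n)&\leq\frac nN\,G_{k-1}(N)+K\big(\log(n+1)+N\rho^{-N}\big).\label{eq:step}
\end{align}
\end{lemma}
\begin{proof}
Let $B=c+2\log(n+1)$. The definitions of $b$ and $c$ give
\begin{equation}
\label{eq:B}
B+b\leq2^{d+3}\log|\sY|\,\log(n+1).
\end{equation}

\emph{Reduction to loops.} Let $k\geq1$, and let $(s,w)$ have width at most $k$ and $|w|\leq n$. Follow the sets $s\cdot w'$ as the prefix $w'$ grows. Starting at time zero, advance to the last time at which the current set occurs, then advance by one letter, and repeat until the word ends. No set is used twice. This yields a factorization
\[
w=v_1x_1v_2x_2\cdots x_{r-1}v_r,\qquad r\leq2^d-1,
\]
with letters $x_i$ and possibly empty words $v_i$. If $\sR^i$ is the set of possible states before $v_i$, then $\sR^i\cdot v_i=\sR^i$. By Lemma~\ref{lem:excess}(b) and (c),
\begin{equation}
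\label{eq:pieces}
\Phi(s,w)\leq(r-1)b+\sum_{i=1}^r\max_{s'\in\sR^i}\Phi(s',v_i).
\end{equation}

Fix one piece $v=v_i$ and let $L=|v|$. Write $v=v_{\leq t}v_{>t}$ for the cut after $t$ letters, and let $\sR_t=\sR^i\cdot v_{\leq t}$ for $0\leq t\leq L$. Then $|\sR_t|\leq k$. Since $\sR_t\cdot v_{>t}v_{\leq t}=\sR_t$, the suffix $v_{>t}$ is returning for $\sR_t$. By Lemma~\ref{lem:excess}(d), for every $t$ there is a state
\begin{equation}
\label{eq:target}
\sigma_t\in\sR_t\quad\text{with}\quad\Phi(\sigma_t,v_{>t})\leq B.
\end{equation}

If $k=1$, then $\sigma_0$ is the only element of $\sR^i$. Thus \eqref{eq:pieces} gives
\begin{equation}
\label{eq:G1}
G_1(n)+b\leq2^d(B+b).
\end{equation}

\emph{A maximum principle.} For $k\geq2$, choose $\gamma\geq0$ and define
\[
h(t,s)=\Phi(s,v_{>t})-\gamma(L-t),\qquad0\leq t\leq L,\ s\in\sR_t.
\]
Let $h^*$ be the maximum of $h$. From now on, $(t,s)$ denotes a maximizer with $t$ as large as possible. For a prefix $u$ of $v_{>t}$, Lemma~\ref{lem:excess}(b) gives
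\begin{equation}
\label{eq:bellman}
h^*\leq\Phi(s,u)-\gamma|u|+\sum_{s'\in s\cdot u}Q_u(s,s')\,h(t+|u|,s').
\end{equation}
Suppose that $|s\cdot u|=k$. Since $s\cdot u\subseteq\sR_{t+|u|}$ and the latter set has at most $k$ elements, the two sets are equal. Hence $\pi=Q_u(s,\sigma_{t+|u|})$ is positive. By \eqref{eq:target} and \eqref{eq:bellman} we have $h^*\leq\Phi(s,u)+\pi B+(1-\pi)h^*$, that is,
\begin{equation}
\label{eq:hit}
h^*\leq B+\Phi(s,u)/\pi.
\end{equation}

\emph{Width two.} Let $k=2$ and $\gamma=0$. If $(s,v_{>t})$ has width one, then $h^*\leq G_1(n)$. Otherwise, let $u$ be the shortest prefix of $v_{>t}$ with $|s\cdot u|=2$. The state evolves deterministically before the last letter of $u$. Therefore $\pi\geq\rho$ and $\Phi(s,u)\leq G_1(n)+b$. In both cases, \eqref{eq:G1} and \eqref{eq:hit} show $h^*\leq B+2^d(B+b)/\rho$. Inserting this bound for every piece into \eqref{eq:pieces} gives
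\[
G_2(n)\leq(2^d-1)(1+2^d/\rho)(B+b)\leq4^d(B+b)/\rho.
\]
With \eqref{eq:B}, this is \eqref{eq:base}.

\emph{Larger width.} Let $k\geq3$ and $\gamma=G_{k-1}(N)/N$. If $L-t<N$, then $h^*\leq bN$. Otherwise, let $u'$ consist of the first $N$ letters of $v_{>t}$. If $(s,u')$ had width at most $k-1$, we would have $\Phi(s,u')\leq\gamma N$. Then \eqref{eq:bellman} would give a maximizer at time $t+N$, contrary to the choice of $t$. So some prefix $u$ of $u'$ has $|s\cdot u|=k$. For this prefix, $\pi\geq\rho^N$ and $\Phi(s,u)\leq bN$. In both cases $h^*\leq B+bN\rho^{-N}$, and hence
\[
\max_{s'\in\sR^i}\Phi(s',v_i)\leq\gamma|v_i|+B+bN\rho^{-N}.
\]
Now \eqref{eq:pieces} gives $G_k(n)\leq\gamma n+2^d(B+b+bN\rho^{-N})$, which implies \eqref{eq:step}.
\end{proof}

Passing from width one to width two costs only a constant factor. Each of the remaining $d-2$ steps costs one exponential.

\begin{theorem}
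\label{the:upper}
Consider an FSC with $d\geq2$ states whose positive state transition probabilities are at least $\rho\in(0,\frac12]$. Let $F(N)=\lceil\rho^{-4N}\rceil$, and let $K$ be given by \eqref{eq:K}. For all integers $N\geq1$ and $n\geq F^{(d-2)}(N)$,
\begin{equation}
\label{eq:explicit}
-\frac{\log d}{n}\leq\Cu_n-\Cu\leq(d-1)K\,\frac{\log(N+1)}{N}.
\end{equation}
In particular, $|\Cu_n-\Cu|=O(r_d(n))$, with a constant that depends only on $d$, $\rho$, and $|\sY|$. Moreover, $\Cu=\Lambda$.
\end{theorem}
\begin{proof}
Write $g_k(n)=G_k(n)/n$. Suppose first that $n\geq F(N)$. Then $n\geq16$ and $2N\leq2^N\leq\rho^{-N}\leq n^{1/4}$. Using $\log(n+1)\leq2\sqrt n$, we get
\[
N\big(\log(n+1)+N\rho^{-N}\big)\leq2n^{3/4}\leq n.
\]
Thus \eqref{eq:step} implies
\begin{equation}
\label{eq:recursion}
g_k(n)\leq g_{k-1}(N)+K/N\qquad\text{for }3\leq k\leq d\text{ and }n\geq F(N).
\end{equation}

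Now let $n\geq F^{(d-2)}(N)$. For $d\geq3$, apply \eqref{eq:recursion} along the lengths $N,F(N),\dots,F^{(d-3)}(N),n$, all of which are at least $N$. With Lemma~\ref{lem:excess}(a) and \eqref{eq:base}, this gives
\[
\Cu_n-\Lambda\leq g_d(n)\leq g_2(N)+\frac{(d-2)K}{N}\leq(d-1)K\,\frac{\log(N+1)}{N}.
\]
For $d=2$, the same bound on $\Cu_n-\Lambda$ follows directly from \eqref{eq:base}, because $\log(n+1)/n$ is decreasing. Letting $n$ and then $N$ tend to infinity shows $\Cu\leq\Lambda$. So $\Cu=\Lambda$ by \eqref{eq:sandwich}, and the right inequality in \eqref{eq:explicit} follows. The left inequality is (G1).

Finally, let $\nu(n)=\lfloor\log n/(4\log\rho^{-1})\rfloor$, so that $F(\nu(n))\leq n$. For large $n$ we may take $N=\nu^{(d-2)}(n)$. This number equals $n$ if $d=2$, and it is asymptotic to $\log^{(d-2)}n/(4\log\rho^{-1})$ if $d\geq3$. Hence $\log(N+1)/N=O(r_d(n))$.
\end{proof}

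\subsection{Upper Capacity as a Computable Real Number}

Question~2 can now be answered affirmatively.

\begin{corollary}
\label{cor:computable}
There is an algorithm that takes a computable FSC, a rational lower bound $\rho>0$ on its positive state transition probabilities, and an integer $k$, and outputs $\Cu$ to within $2^{-k}$. In particular, one algorithm computes $\Cu$ for all rational FSCs, and $\Cu$ is a computable real number for every computable FSC.
\end{corollary}
\begin{proof}
We may assume $\rho\leq\frac12$. Use \eqref{eq:explicit} to find an $n$ with $|\Cu_n-\Cu|<2^{-k-1}$. The number $n\Cu_n$ is the largest of $d$ capacities of computable DMCs, so $\Cu_n$ can be computed to within $2^{-k-1}$. For a rational FSC, $\rho$ is read off the input. For a fixed computable FSC, a valid rational $\rho$ exists and can be built into the program.
\end{proof}

\begin{remark}
The dependence on $\rho$ cannot be removed from Theorem~\ref{the:upper}. The channel of \cite[Sec.~4.1]{BSP} switches with probability $\lambda$ between a noiseless state and a binary symmetric state with crossover probability $\epsilon\in(0,\frac12)$. It has $\Cu=1$ for $\lambda=0$. For $0<\lambda\leq\frac12$, revealing the states to the receiver shows $\Cu\leq1-\frac12H_2(\epsilon)$. So the continuous functions $\Cu_n$ do not converge uniformly in $\lambda$. On the other hand, Theorem~\ref{the:upper} gives locally uniform convergence once the zero pattern of the matrices $Q_x$ is fixed. Thus $\Cu$ is continuous on each such family.
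\end{remark}

\begin{remark}
The algorithm has no counterpart for $\Cl$. The channels of \cite{EPG} are rational and information stable, and they have an input that resets the state. Their lower capacity therefore equals their capacity, which no algorithm approximates. So for rational FSCs, exactly one of Gallager's two capacities is computable from the channel description.
\end{remark}

\section{Channels with the Slowest Convergence}
\label{sec:lower}

We now show that every logarithm in Theorem~\ref{the:upper} is needed.

\subsection{The Ladder Channel}

\begin{definition}
For $m\geq1$, the \emph{ladder channel} of height $m$ has inputs $\sX=\{0,\dots,m\}$, outputs $\sY=\{0,1\}$, and the $d=m+2$ states $\sS=\{z,0,1,\dots,m\}$. On input $x$:
\begin{itemize}
\item a state $i\in\{0,\dots,m\}$ moves to $z$ if $x>i$, and is unchanged otherwise;
\item the state $z$ moves to the state $x$ with probability $\frac12$, and is unchanged otherwise;
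\item the output is $1$ if the state before the transition is $0$ and $x\neq0$, and is $0$ otherwise.
\end{itemize}
\end{definition}

Only state $0$ can emit a pulse, and doing so sends the channel to $z$. A run of zeros brings it back, apart from an exponentially small probability. This remainder may be trapped in state $1$ by the next input $1$. An input $2$ releases it, at the risk of trapping the channel in state $2$, and so on. From state $m$ there is no return. Consequently, no positive rate can be sustained.

\begin{lemma}
\label{lem:zero}
For the ladder channel, the expected number of ones among $n$ outputs is $o(n)$, uniformly in the input word and the initial state. Hence $\Cl=\Cu=0$.
\end{lemma}
\begin{proof}
Let $e_j(n)$ be the largest expected number of ones over all initial states and all words of length at most $n$ with letters in $\{0,\dots,j\}$. Clearly $e_0(n)=0$. We show $e_j(n)=o(n)$ by induction on $j$.

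Let $j\geq1$. Under letters at most $j$, the states in $\sA=\{j,\dots,m\}$ are absorbing and emit only zeros. Cut the input into blocks of length $N$ and a shorter remainder. A block with at most one letter $j$ contributes at most $2e_{j-1}(N)+1$ to the expectation.

Consider a block with at least two letters $j$ that is entered in a state outside $\sA$. Up to the first $j$, the state stays in $\{z,0,\dots,j-1\}$. After that letter it is $z$ with probability at least $\frac12$. It may then stay in $z$ until the second $j$ and move to state $j$ there. So the block ends in $\sA$ with probability at least $2^{-N}$. The expected number of such blocks entered outside $\sA$ is therefore at most $2^N$. Altogether,
\[
e_j(n)\leq\frac nN\big(2e_{j-1}(N)+1\big)+N2^N+N.
\]
Dividing by $n$ and letting first $n$ and then $N$ tend to infinity completes the induction.

For large $n$, subadditivity and concavity of entropy give $I(P,s)\leq H(Y^n)\leq nH_2(e_m(n)/n)$. Thus $\Cu=0$, and so $\Cl=0$.
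\end{proof}

Nevertheless, a small positive rate can be kept up for a very long time. The letter $j+1$ is needed exponentially less often than the letter $j$, so it can be protected by an exponentially longer run of zeros.

\begin{lemma}
\label{lem:code}
Let $t\geq16$ be an integer, and put $t_1=t$ and $t_{j+1}=2^{t_j}$. For $12t\leq n\leq t_{m+1}$, the ladder channel of height $m$ with initial state $0$ has a code of length $n$, maximal error probability at most $2^{3-t}$, and size $M$ with
\[
\log M\geq\Big(\frac{n}{6t}-1\Big)\frac{\log t}{4}.
\]
\end{lemma}
\begin{proof}
\emph{Input format.} A \emph{slot} is a word $0^{2t}u0^{2t}$, where $u$ is one of the $t$ binary words of length $t$ with a single $1$. A frame of level $1$ is a slot. For $2\leq j\leq m$, a frame of level $j$ consists of $t_j$ frames of level $j-1$, followed by the word
\[
f_j=0^{2t_j}\,j\,0^{2t_j}.
\]
We concatenate $t_{m+1}$ frames of level $m$ and transmit the first $n$ letters. The positions of the slots are fixed, and the choice of $u$ in each complete slot carries one symbol from an alphabet of size $t$.

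Let $k$ be the number of complete slots transmitted. Each copy of $f_j$ comes after the $t_2\cdots t_j$ slots of its own frame. So at most $k/(t_2\cdots t_j)$ copies are transmitted in whole or in part. Since $|f_j|\leq5t_j$, all these words together occupy at most
\[
5k\sum_{j=2}^m\frac1{t_2\cdots t_{j-1}}\leq10k
\]
positions, where the empty product is $1$. Hence $n\leq5t(k+1)+10k\leq6t(k+1)$, and $k\geq n/(6t)-1\geq1$.

\emph{Erasure probability.} A frame of level $j$ contains exactly one letter $j$, and all its other letters are smaller. This letter is immediately preceded by at least $2t_j$ zeros, and the rest of the frame after it consists of at least $2t_j$ zeros.

Suppose that the frame starts in state $0$. Just before the letter $j$, the state lies in $\{z,0,\dots,j-1\}$. It equals $z$ with probability at most $4^{-t_j}$, because a zero never moves another state to $z$. Otherwise the letter $j$ sends it to $z$, and the final zeros take it to $0$ except with probability at most $4^{-t_j}$. So the frame ends in state $0$ except with probability at most $2\cdot4^{-t_j}$.

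The input before any given slot is a concatenation of complete frames, with fewer than $t_{j+1}$ frames of level $j$ for $j=m,m-1,\dots,1$. We sum over the first of these frames that fails to end in state $0$. For every choice of symbols, the slot starts in state $0$ except with probability at most
\[
\sum_{j=1}^mt_{j+1}\cdot2\cdot4^{-t_j}=\sum_{j=1}^m2^{1-t_j}\leq2^{2-t}.
\]
If a slot starts in state $0$, its output equals its input. In any case, its output is either its input or the all-zero word, which we regard as an erasure. By Markov's inequality, more than $k/2$ slots are erased with probability at most $2^{3-t}$.

\emph{Outer code.} A Hamming ball of radius $\lfloor k/2\rfloor$ in $\{1,\dots,t\}^k$ has at most $2^kt^{k/2}$ elements. The greedy construction therefore gives a code with minimum distance larger than $k/2$ and
\[
\log M\geq k\big(\tfrac12\log t-1\big)\geq\tfrac k4\log t.
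\]
This code corrects every pattern of at most $k/2$ erasures.
\end{proof}

\subsection{Sharpness of the Convergence Rate}

Together with Theorem~\ref{the:upper}, the next result answers Question~1.

\begin{theorem}
\label{the:lower}
For every $d\geq2$ there is an FSC with $d$ states, $\max\{2,d-1\}$ inputs, binary output, and all probabilities in $\{0,\frac12,1\}$, such that $\Cl=\Cu$ and
\[
\Cu_n-\Cu\geq\frac1{30}\,\frac{\log^{(d-1)}n}{\log^{(d-2)}n}
\]
for all sufficiently large $n$.
\end{theorem}
\begin{proof}
For $d=2$, let state $0$ copy the binary input to the output and move to state $1$ on input $1$. Let state $1$ be absorbing with output $0$. The possible outputs are the $n+1$ words with at most one $1$, and each can be produced with certainty from state $0$. So $\Cu_n=\frac1n\log(n+1)$ and $\Cl=\Cu=0$.

For $d\geq3$, take the ladder channel of height $m=d-2$. By Lemma~\ref{lem:zero}, $\Cl=\Cu=0$. Put $t=\lceil\log^{(m)}n\rceil$. For large $n$ we have $t\geq16$ and $12t\leq n\leq t_{m+1}$. Moreover, $(\log t)/t$ is asymptotic to $r_d(n)$. Lemma~\ref{lem:code} gives codes with error probability tending to zero and
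\begin{equation}
\label{eq:coderate}
\tfrac1n\log M\geq\big(\tfrac1{24}-o(1)\big)r_d(n).
\end{equation}
Fano's inequality yields $n\Cu_n\geq(1-2^{3-t})\log M-1$, which proves the claim.
\end{proof}

\begin{remark}
The value zero of the capacity is immaterial. Adding a noiseless bit in parallel raises $\Cu_n$, $\Cu$, and $\Cl$ by one and leaves the state set unchanged.
\end{remark}

The algorithm of \cite[Sec.~4.2]{BSP} stops once an upper bound $\Cu_n+\frac{\log d}{n}$ and a lower bound $\Cl_{n'}-\frac{\log d}{n'}$ differ by less than the desired accuracy.

\begin{corollary}
\label{cor:tower}
Let $d\geq3$ and $\exp_2(x)=2^x$. For all sufficiently small $\delta>0$, this algorithm needs a block length $n>\exp_2^{(d-2)}(1/\delta)$ to reach accuracy $\delta$ on the ladder channel with $d$ states.
\end{corollary}
\begin{proof}
All lower bounds are at most $\Cl=0$. So the algorithm needs an $n$ with $\Cu_n+(\log d)/n<\delta$, and in particular $n>1/\delta$. For small $\delta$, this ensures that Theorem~\ref{the:lower} applies and that $\log^{(d-1)}n\geq30$. Then $\delta>\Cu_n\geq1/\log^{(d-2)}n$.
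\end{proof}

Arbitrarily deep logarithms also occur for binary alphabets, at the price of a logarithmic factor in the number of states.

\begin{corollary}
\label{cor:binary}
Let $h\geq1$ and $m=2^h-1$. There is a rational FSC with $|\sX|=|\sY|=2$ and at most $(3h+1)2^h$ states such that $\Cl=\Cu=0$ and $\Cu_n=\Omega(\log^{(m+1)}n/\log^{(m)}n)$.
\end{corollary}
\begin{proof}
Spell each input $x$ of the ladder channel of height $m$ with $h$ bits, most significant bit first. The ladder transition and output take place at the last bit, and the other outputs are zero. In ladder state $z$, store the bits read so far, which takes $2^h-1$ states. In ladder state $i$, only the comparison of $x$ with $i$ matters. It suffices to store $i$, the position, and one of three results of the comparison so far, which takes at most $3h2^h$ states in total.

From any initial state, the channel reaches the beginning of a group of $h$ bits within $h$ uses and then simulates the ladder. The expected number of ones is therefore $o(n)$, and $\Cl=\Cu=0$ as in Lemma~\ref{lem:zero}. From a suitable initial state, $n$ uses simulate $\lfloor n/h\rfloor$ uses of the ladder. Theorem~\ref{the:lower} gives the lower bound.
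\end{proof}

\section{Upper Capacity as a Limit on Code Rates}
\label{sec:codes}

It remains to relate $\Cu$ to codes and to answer Question~3. The states reachable from $s_0$, including $s_0$, form an FSC of their own. We denote its upper capacity by $\Cu[s_0]$, so that $\Cu[s_0]\leq\Cu$.

\begin{theorem}
\label{the:codes}
For every FSC and every initial state $s_0$, we have $C^\dagger(s_0)=\Cu[s_0]$. If the FSC has $d\geq3$ states, then for every fixed $\epsilon\in(0,1)$,
\begin{equation}
\label{eq:finite}
\tfrac1n\log M^*(n,\epsilon,s_0)\leq\Cu+O\big(r_d(n)\big).
\end{equation}
For the ladder channel with $d\geq3$ states, $\frac1n\log M^*(n,\epsilon,0)-\Cu=\Theta(r_d(n))$ for every fixed $\epsilon\in(0,1)$.
\end{theorem}
\begin{proof}
\emph{Converse.} We apply the usual change of measure argument to blocks. Let $\ell=\lfloor n^{1/4}\rfloor$ and $k=\lceil n/\ell\rceil$, and pad the codewords to length $k\ell$. By (G3), for each $s$ there is a $T_s\in\sP(\sY^\ell)$ with $D(W_{s,u}\|T_s)\leq\ell\,\Cu_\ell$ for all $u\in\sX^\ell$. Define a distribution on $\sY^\ell\times\sS$ by
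\[
T(y,s')=\frac1d\Big(\frac1{2|\sY|^\ell}+\frac1{2d}\sum_sT_s(y)\Big).
\]
Let $\widehat W_{s,u}$ be the joint law of the output word and the final state. Since $\widehat W_{s,u}(y,s')\leq W_{s,u}(y)$, we have
\[
D(\widehat W_{s,u}\|T)\leq\mu:=\ell\,\Cu_\ell+1+2\log d.
\]

Fix a codeword with blocks $u_1,\dots,u_k$. Let $Y_i$ be the $i$-th output block and $S_i$ the state after it, with $S_0=s_0$. Put
\[
Z_i=\log\frac{\widehat W_{S_{i-1},u_i}(Y_i,S_i)}{T(Y_i,S_i)}.
\]
Given the earlier blocks and states, $Z_i$ has mean at most $\mu$. Its conditional second moment is $O(\ell^2)$. Indeed, $0\leq-\log T\leq\log(2d|\sY|^\ell)$, and $-\log\widehat W$ exceeds $\log(d|\sY|^\ell)+\tau$ with probability at most $2^{-\tau}$. After subtracting their conditional means, the $Z_i$ are uncorrelated. Chebyshev's inequality gives, uniformly in the codeword,
\[
\Pr\Big[\sum_iZ_i>k(\mu+1)\Big]=O(\ell^2/k)=o(1).
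\]
Outside this event, the probability of a sequence $(Y_i,S_i)_{i\leq k}$ is at most $2^{k(\mu+1)}$ times its probability under $T^{\otimes k}$. The decoding sets are disjoint, so a code of size $M$ and average error at most $\epsilon$ satisfies $1-\epsilon\leq o(1)+2^{k(\mu+1)}/M$. Hence
\begin{equation}
\label{eq:blockconverse}
\tfrac1n\log M^*(n,\epsilon,s_0)\leq\Cu_\ell+O(n^{-1/4}).
\end{equation}
For $d\geq3$, both $r_d(\ell)$ and $n^{-1/4}$ are $O(r_d(n))$, so Theorem~\ref{the:upper} gives \eqref{eq:finite}. The matching lower bound for the ladder channel is \eqref{eq:coderate}. Applying \eqref{eq:blockconverse} to the reachable states shows $C^\dagger(s_0)\leq\Cu[s_0]$.

\emph{Achievability.} Restrict the channel to the reachable states. If only one state remains, the claim is Shannon's coding theorem. If $\Cu[s_0]=0$, there is nothing to prove. Otherwise let $0<\theta<\Cu[s_0]$. By the identity $\Cu=\Lambda$ of Theorem~\ref{the:upper}, some loop channel with reachable states $\sR$ and block length $\ell$ has lower capacity greater than $\ell\theta$. By (G2), it has codes of rate $\ell\theta$ per block whose error probability vanishes for every initial state in $\sR$.

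Some fixed word leads from $s_0$ into $\sR$ with probability $\pi>0$. Send this word, then a codeword, and pad to length $n$. The rate tends to $\theta$, and the error probability is eventually at most $1-\pi/2$. Thus $C^\dagger(s_0)\geq\theta$.
\end{proof}

\begin{corollary}
\label{cor:strong}
The strong converse capacity of every computable FSC is a computable real number, and one algorithm computes it for all rational FSCs. The same holds for the capacity $C(s_0)$ of FSCs that have the strong converse property at $s_0$.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:computable} to the states reachable from $s_0$, and use Theorem~\ref{the:codes}. For a rational FSC, this set of states is found by a graph search. For a fixed computable FSC, it can be built into the program.
\end{proof}

Since $\Cl\leq C(s_0)\leq C^\dagger(s_0)\leq\Cu$, the condition $\Cl=\Cu$ implies the strong converse property. Corollary~\ref{cor:strong} therefore contains the positive result of \cite[Sec.~4.2]{BSP}.

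\section{Discussion and Open Problems}
\label{sec:discussion}

For FSCs with $d$ states, the worst-case order of $\Cu_n-\Cu$ is $\log^{(d-1)}n/\log^{(d-2)}n$, and it is the same within the class $\Cl=\Cu$. So the hypothesis $\Cl=\Cu$ is not needed to compute the upper capacity, and it does not improve the worst-case order of convergence.

For $d\geq3$, the slow convergence is shared by the optimal code rates. Any bound on $\frac1n\log M^*(n,\epsilon,s_0)$ that is valid for all $d$-state channels must therefore stay at least this order above the capacity on the ladder channel. In particular, the familiar $O(1/\sqrt n)$ correction for memoryless channels can fail with three states, even when the strong converse holds.

Boche, Schaefer, and Poor ask whether the statements $C(s_0)>\lambda$ and $C(s_0)<\lambda$ are semidecidable \cite[Sec.~6]{BSP}. By Corollary~\ref{cor:strong}, both are semidecidable for rational $\lambda$ and rational FSCs that are promised to have the strong converse property.

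Our bounds match as functions of $n$. We have not optimized the dependence of the constants on $d$ and $\rho$. Also, Corollary~\ref{cor:tower} concerns the evaluation of Gallager's bounds and is not a lower bound on the running time of every algorithm. Two questions about the order itself remain. The first arises because the ladder channel uses $d-1$ input letters.

\question{4}{What is the worst-case order of $\Cu_n-\Cu$ for $d$ states and binary input?}

By Theorem~\ref{the:upper} and Corollary~\ref{cor:binary}, the depth of the iterated logarithm lies between a constant multiple of $d/\log d$ and $d-2$. The second question arises because Theorem~\ref{the:upper} maximizes over the initial state.

\question{5}{For a fixed initial state $s_0$ of an arbitrary FSC, by how much can $\frac1n\max_PI(P,s_0)$ exceed its limit superior?}

For the class $\Cl=\Cu$, the answer is again the order $r_d(n)$. The expression then lies between $\Cl_n$ and $\Cu_n$, and the examples of Theorem~\ref{the:lower} attain this order from state $0$.

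\end{document}
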